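\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\SC}{\mathrm{SC}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Sharp Efficiency Rates in the Capacity-Price Game\\ for Uncertain Renewable Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
We study $N$ renewable producers who first install capacity and then compete in price before their outputs are known. Li, Sekar and Zhang bounded the total profit at any pure capacity equilibrium by $O(N^{-1/4})$, using a closed formula for the revenues of the price stage. We show that this formula can fail with three producers, and we analyze the two-stage game without it. For almost every investment cost, and under a mild condition on the output density near zero, every subgame perfect equilibrium of identical producers, pure or mixed, has total profit and excess social cost $O(N^{-1/2})$. If demand or a common weather shock has a bounded density given the other, both are $O(N^{-1})$. The profit bounds are sharp at every equilibrium: the first for fixed demand and independent outputs, the second whenever it applies. Equilibria exist if a public lottery is allowed between the stages. We also treat unequal costs. In the game defined by the closed formula, the same upper bounds on profit hold at all pure equilibria with neither of the two extra conditions.
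\end{abstract}}
\maketitle

\section{Introduction}\label{sec:intro}

Much of the solar capacity in a distribution network belongs to small private owners. If they sell in a local market, each decides how much to build and what to charge. Whether consumers benefit depends on how quickly competition drives payments down to the cost of investment.

The standard model for this question is a two-stage game, with capacities chosen first and prices second \cite{KS}. With deterministic output and inelastic demand, prices stay at the cap however many firms there are \cite{ABO}. Taylor and Mathieu \cite{TM} solved the price stage for two producers with random output. Li, Sekar and Zhang \cite{LSZ} added the investment stage and allowed $N$ producers. Their main theorem says that at every pure capacity equilibrium, total payment exceeds total investment cost by $O(N^{-c})$. Their proof gives $c=1/4$, for both independent and correlated outputs.

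We know of no later improvement of that bound. Subsequent work on renewable suppliers studies storage investment in a duopoly \cite{ZWHL} and compares pricing rules for given generation \cite{ZBI}. In economics, competitive limits of the price stage are known for exogenous capacities \cite{AH,Vives}. Capacity choice under uncertain demand has been studied for duopolies \cite{RW}, and for firms that choose prices and capacities together \cite{Dana}.

The analysis in \cite{LSZ} rests on a formula under which all producers of moderate size earn the same revenue per unit of capacity. In deterministic markets with three firms, Hirata \cite{Hirata} showed that the smallest firm can earn more per unit than the others; see also \cite{DFS}. The same happens with random output (Section~\ref{sec:ex}). We therefore work with inequalities that hold at every equilibrium of the price stage. Our contributions are as follows.
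\begin{enumerate}
\item For the two-stage game, we improve the rate from $N^{-1/4}$ to $N^{-1/2}$, and to $N^{-1}$ when there is aggregate noise with a bounded density. The bounds cover mixed capacities and any selection of price equilibria, and they control the social cost of every equilibrium. They need a mild condition on the output density (A2 below) and exclude a null set of investment costs.
\item We show that neither exponent can be improved. Matching lower bounds hold at every equilibrium under fixed demand with independent outputs, and under aggregate noise, respectively. Equilibria exist once a public lottery is allowed.
\item Under the same conditions, we bound the inefficiency with unequal costs in terms of the cheapest producers. The bound in \cite{LSZ} leaves a factor equal to the ratio of the largest cost to the smallest.
\item For pure equilibria of the game defined by the formula of \cite{LSZ}, we obtain the two improved profit bounds for every cost and without A2.
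\end{enumerate}

From \cite{LSZ} we take the model and the idea of combining a small producer's incentive to expand with an anti-concentration estimate. Two steps are new. The excess revenue of small producers is bounded by the sum of squared capacities. That sum is then bounded through the largest producer's incentive to shrink.

Section~\ref{sec:model} gives the model and Section~\ref{sec:eval} the performance measures. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} works through examples, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{Technical preliminaries}\label{sec:model}

\subsection{Renewable production model}
Producer $i$ with capacity $C_i$ generates $X_i=C_iZ_i$, where
\[
Z_i=\bar Z+\hat Z_i .
\]
Here $\bar Z$ is common to all producers, and $\bar Z=0$ gives independent outputs. Demand is $D$. We always assume the following.

\smallskip\noindent\textbf{[A1]} The $\hat Z_i$ are i.i.d.\ with support $[0,1]$, bounded density $f$ and distribution function $F$. The pair $(D,\bar Z)$ is independent of them, and $0\le \bar Z\le1$.

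\noindent\textbf{[B1]} $0<D_{\min}\le D\le D_{\max}$.

\smallskip The next two assumptions are used only where stated.

\smallskip\noindent\textbf{[A2]} There is $L\ge1$ with $F(sy)\le LsF(y)$ for all $s,y\in[0,1]$.

\noindent\textbf{[A3]} (Aggregate noise.) One of $D,\bar Z$ has a uniformly bounded conditional density given the other.

\smallskip
A2 holds if $f$ is continuous and positive at $0$, since $F(y)/y$ is then bounded above and away from zero. It also holds if $f$ is nondecreasing near $0$, since $F$ is then convex there. So it covers uniform and truncated normal laws, and all beta laws with bounded density. A3 covers the correlated model of \cite{LSZ}, with demand independent of output.

We use the following notation.
\begin{itemize}
\item $\hat\mu,\hat\sigma^2$ are the mean and variance of $\hat Z_i$; $M=\bar Z+\hat\mu$ and $\mu=\E M$. Note that $Z_i\le2$ and $\hat\mu\le M\le2$.
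\item $S=\sum_iX_i$, and $S_{-i}$, $S_{-ij}$ omit the indicated producers.
\item $T=\sum_iC_i$ and $H=\sum_iC_i^2$.
\item $\kappa_N=1$ if A3 holds, and $\kappa_N=\sqrt N$ otherwise.
\end{itemize}

\subsection{Capacity game}
Fix $\gamma\in(0,\mu)$. The unit investment costs satisfy $\gamma\le\gamma_1\le\dots\le\gamma_N$ and $\gamma_1<\mu$. We speak of \emph{equal costs} if every $\gamma_i=\gamma$. The letter $K$ denotes positive constants that depend only on $\gamma$ and the laws of $\hat Z_i$ and $(D,\bar Z)$.

Producers choose capacities simultaneously, observe $\bm C=(C_1,\dots,C_N)$, and then play the price sub-game described below. Revenue never exceeds $D_{\max}$, so a capacity above $B=D_{\max}/\gamma$ makes a loss. We may thus take $C_i\in[0,B]$. Let $\Pi(\bm C)$ be the convex hull of the expected revenue vectors of the mixed Nash equilibria of the sub-game.

\begin{definition}\label{def:eq}
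An \emph{equilibrium} is a Borel selection $\pi(\bm C)\in\Pi(\bm C)$ together with a Nash equilibrium, possibly mixed, of the game with payoffs $\pi_i(\bm C)-\gamma_iC_i$.
\end{definition}

Every subgame perfect equilibrium is of this form. The convex hull also allows a public lottery to choose among price equilibria. We need this freedom only for existence.

\subsection{Price sub-game}
The grid sells at price $1$. Producers bid $p_i\in[0,1]$ before outputs and demand are realized. They are served in increasing order of bids, with ties ordered uniformly at random. If $Y_i$ is the total output of those ahead of $i$, then $i$ sells $q_i=\min\{X_i,(D-Y_i)^+\}$ and receives $p_iq_i$.

When producer $i$ is served last, its expected sales per unit of capacity are
\begin{equation}\label{eq:a}
a_i(\bm C)=\E\min\{Z_i,(D-S_{-i})^+/C_i\}.
\end{equation}
For $C_i=0$ we use the limit $\E[Z_i\1\{S_{-i}<D\}]$. Put $\rho(\bm C)=\max_ia_i(\bm C)$. Each $a_i$, and hence $\rho$, is nonincreasing in every capacity.

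Proposition 1 of \cite{LSZ} asserts that the equilibrium revenues are
\begin{equation}\label{eq:formula}
\tilde\pi_i(\bm C)=C_ka_k(\bm C)\,\frac{h(C_i)}{h(C_k)},\qquad h(x)=\E\min\{D,xZ_1\},
\end{equation}
where $k$ is a largest producer (and $\tilde\pi(\bm 0)=\bm 0$). This can fail, and we use the following in its place.

\begin{proposition}\label{prop:price}
For every $\bm C$ and every $\pi\in\Pi(\bm C)$:
\begin{enumerate}
\item[(a)] $\pi_i\ge C_ia_k(\bm C)$ whenever $C_k\ge C_i$, including $k=i$;
\item[(b)] $\pi_i\le C_i\rho(\bm C)$ if $i$ is a largest producer;
\item[(c)] $\sum_i\pi_i\le T\rho(\bm C)+8H/D_{\min}$.
\end{enumerate}
\end{proposition}

\section{Evaluation metrics}\label{sec:eval}

\subsection{Social planner's problem}
The social cost of a possibly random capacity vector is
\[
\SC=\sum_i\gamma_i\E C_i+\E(D-S)^+ .
\]
Our benchmark is a planner who pays $\gamma$ per unit and can diversify away all individual noise:
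\[
J^*=\min_{t\in\mathbb R}J(t),\qquad J(t)=\gamma t+\E(D-tM)^+ .
\]
By Jensen's inequality $\SC\ge J(\E T)\ge J^*$. So a bound on $\SC-J^*$ also bounds the distance to the best plan with $N$ sites. The function $J$ is convex, with slope $\gamma-\mu<0$ for $t<D_{\min}/2$. Hence $J^*<J(0)=\E D$, and every minimizer $t^*$ lies in $(0,B]$.

\begin{definition}
The cost $\gamma$ is \emph{regular} if there is $\lambda>0$ with $J(t)-J^*\ge\lambda\min\{(t-t^*)^2,1\}$ for all $t$.
\end{definition}

\begin{proposition}\label{prop:reg}
For every law of $(D,\bar Z)$, Lebesgue almost every $\gamma\in(0,\mu)$ is regular.
\end{proposition}

\subsection{Performance of the decentralized market}
At an equilibrium, let $u_i=\E[\pi_i(\bm C)-\gamma_iC_i]$. This is nonnegative, because a producer can stay out. The total profit and the market efficiency of \cite{LSZ} are
\[
U=\sum_iu_i,\qquad \xi=\frac{\sum_i\gamma_i\E C_i}{\sum_i\E\pi_i(\bm C)} .
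\]
Consumers pay $U+\SC$ in total to the producers and the grid. We bound their excess bill $U+(\SC-J^*)$, in which both terms are nonnegative.

\section{Main results}\label{sec:main}

\subsection{Existence}
\begin{theorem}\label{th:exist}
For every $N$ and all costs, an equilibrium in the sense of Definition~\ref{def:eq} exists.
\end{theorem}
We do not claim that the capacities can be taken to be deterministic. This is why the results below are proved for mixed equilibria.

\subsection{Efficiency of equilibria}
\begin{theorem}\label{th:main}
Assume A2 and equal costs, with $\gamma$ regular. Every equilibrium satisfies
\[
U+(\SC-J^*)\le \frac{K}{\sqrt N}\qquad\text{and}\qquad 1-\xi\le\frac K{\sqrt N}.
\]
If A3 also holds, both bounds improve to $K/N$.
\end{theorem}

The proof follows the margin $\varepsilon=\E\rho(\bm C)-\gamma$. Each producer can secure a profit of order $\varepsilon^2/\kappa_N$, so $U\ge N\varepsilon^2/(K\kappa_N)$. Proposition~\ref{prop:price} gives $U\le K(\varepsilon+\E H)$. The main work is to show $\E H\le K\varepsilon$. Together these force $\varepsilon\le K\kappa_N/N$.

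At the exceptional costs we prove only a qualitative statement.

\begin{proposition}\label{prop:exc}
Assume A2 and equal costs, with any $\gamma\in(0,\mu)$. Then $\SC\to J^*$ as $N\to\infty$, uniformly over equilibria. For all but countably many $\gamma$, also $U\to0$ uniformly.
\end{proposition}

\subsection{Sharpness of the rates}
\begin{theorem}\label{th:sharp}
Under the hypotheses of Theorem~\ref{th:main}, the following hold at every equilibrium once $N$ is large enough.
\begin{enumerate}
\item[(a)] If $D$ is constant and $\bar Z=0$, then $U\ge 1/(K\sqrt N)$.
\item[(b)] If A3 holds, then $U\ge1/(KN)$.
\end{enumerate}
\end{theorem}
Thus, with fixed demand and regular costs, adding a common weather shock with a bounded density lowers total profit from order $N^{-1/2}$ to order $N^{-1}$.

\subsection{Results on asymmetric investment costs}
\begin{theorem}\label{th:asym}
Assume A2, and let $\gamma$ be regular. Every equilibrium satisfies
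\[
U+(\SC-J^*)\le K\min_{1\le n\le N}\Big\{\gamma_n-\gamma+\frac{\kappa_N}{n}\Big\}.
\]
If the right side tends to $0$ along a sequence of markets, then $\xi\to1$.
\end{theorem}
It is therefore enough that many more than $\kappa_N$ producers have costs close to $\gamma$. The costs of the others do not matter.

\subsection{The game with closed-form revenues}
The efficiency theorems of \cite{LSZ} can be read as statements about the game with payoffs $\tilde\pi_i(\bm C)-\gamma_iC_i$. For that game neither A2 nor regularity is needed.

\begin{theorem}\label{th:formula}
Every pure Nash equilibrium of the game with revenues \eqref{eq:formula} satisfies
\[
\sum_i\tilde\pi_i(\bm C)\le\gamma_N\sum_iC_i+K\frac{\kappa_N}{N}.
\]
\end{theorem}
This replaces $N^{-1/4}$ by $N^{-1/2}$ in Theorem 3 of \cite{LSZ}, and by $N^{-1}$ in its Theorems 5 and 8.

\section{Examples}\label{sec:ex}

\subsection{Three-player game}
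Formula \eqref{eq:formula} fails even for uniform outputs. Let $D=1$, $\bar Z=0$, let $\hat Z_i$ be uniform, and take $\bm C=(x,1,1)$ with $x\downarrow0$. The formula gives $\tilde\pi_1/x\to\E\min\{Z_3,1-Z_2\}=1/3$.

Without producer 1, the cheaper of the other two sells $1/2$ on average and the dearer sells $1/3$. This is Varian's model of sales with two firms. Its equilibrium is unique \cite{BKV}, with bid distribution $3-2/p$ on $[2/3,1]$. In any price equilibrium of the three-player game, the strategies of producers 2 and 3 form an $O(x)$-equilibrium of this duopoly. By Lemma~\ref{lem:limit} they converge weakly to its equilibrium.

Now let producer 1 bid $3/4$. In the limit it sells all its output unless both rivals bid lower and $Z_2+Z_3>1$. That event has probability $(1/3)^2/2=1/18$. Therefore
\[
\liminf_{x\downarrow0}\frac{\pi_1}{x}\ge\frac34\cdot\frac12\cdot\frac{17}{18}=\frac{17}{48}>\frac13 .
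\]

\subsection{$N$-player game}
Keep $\bar Z=0$ and uniform outputs, and let $\gamma=1/4$.

If $D=1$, then $J(t)-J^*=|t-2|/4$, so $\gamma$ is regular. With equal costs, every equilibrium has $U=\Theta(N^{-1/2})$.

If $D$ is uniform on $[3/4,5/4]$, as in the two-player simulation of \cite{LSZ}, then A3 holds. Also $J''=1/2$ near $t^*=2$, so $\gamma$ is regular. With equal costs, every equilibrium has $U=\Theta(N^{-1})$. With costs $\gamma_i=\gamma(1+i/N)$, Theorem~\ref{th:asym} with $n=\lceil\sqrt N\rceil$ gives $U=O(N^{-1/2})$ and $\xi\to1$, although $\gamma_N/\gamma_1\to2$.

\section{Conclusions and Future Work}\label{sec:concl}
Under A2 and for regular equal costs, all equilibria of the capacity-price game approach the planner's outcome at rate $N^{-1/2}$, or $N^{-1}$ with aggregate noise. Neither exponent can be improved for total profit. We leave open whether A2 and regularity can be removed for the two-stage game, and when equilibria with deterministic capacities exist.

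\appendices

\section{Proof for Proposition \ref{prop:price}}
The claims are linear in $\pi$, so we fix one price equilibrium. We ignore producers with zero capacity and write $r_i=\pi_i/C_i$. Steps 1 and 2 adapt the usual undercutting arguments at the ends of the supports \cite{KS,ABO,Hirata}.

\emph{Step 1: if $C_i\le C_k$, then $r_i\ge r_k$.} For $i\ne k$ let
\[
Y^{ik}(p)=\sum_{j\ne i,k}X_j\1\{p_j<p\}.
\]
Let $\underline p$ be the lowest point of $k$'s support, and put $W=(D-Y^{ik}(\underline p))^+$. Taking best responses of $k$ that tend to $\underline p$ from within its support gives $r_k\le \underline p\,\E\min\{Z_k,W/C_k\}$. If $\underline p=0$ we are done. Otherwise $i$ can bid just below $\underline p$, ahead of $k$, so $r_i\ge\underline p\,\E\min\{Z_i,W/C_i\}$. The pairs $(Z_i,W)$ and $(Z_k,W)$ have the same law, and the claim follows.

Bidding $1$ shows that $r_k\ge a_k$. This proves (a).

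\emph{Step 2: some $k$ has $r_k\le a_k$.} Let $\bar p$ be the highest point of any support. We may assume $\bar p>0$. If nobody has an atom at $\bar p$, some $k$ has best responses tending to $\bar p$. Along them it is served last with probability tending to one, so $r_k=\bar pa_k\le a_k$.

Suppose instead that $k$ has an atom at $\bar p$. Let $s\ge a_k$ be the limit of its expected sales per unit as its bid increases to $\bar p$. At $\bar p$ it is last with probability at least $1/N$, whatever the others bid. Hence
\[
\bar ps\le r_k\le\bar p\,[(1-1/N)s+a_k/N].
\]
So $s=a_k$ and $r_k\le a_k$. With Step 1 this proves (b).

\emph{Step 3: the set $\mathcal A=\{i:r_i\le\rho\}$ has large total capacity.} It is nonempty by Step 2. If it contains everyone, (c) holds. Otherwise let $r'=\min_{i\notin\mathcal A}r_i>\rho$. Expected sales per unit are at most $\mu$, so producers outside $\mathcal A$ bid at least $r'/\mu$ almost surely. If $2\sum_{i\in\mathcal A}C_i\le D_{\min}$, a member of $\mathcal A$ sells all its output at any bid below $r'/\mu$. It then earns at least $r'$ per unit, a contradiction. So a smallest member $k$ of $\mathcal A$ satisfies
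\begin{equation}\label{eq:ck}
H\ge C_k\sum_{i\in\mathcal A}C_i\ge C_kD_{\min}/2 .
\end{equation}

\emph{Step 4: $k$ imitates the others.} Let $i\notin\mathcal A$. Then $C_i<C_k$ by Step 1, so $X_i+X_k\le4C_k$. If $k$ bids just below $p$, it sells all its output whenever $Y^{ik}(p)\le D-4C_k$. This event involves neither $\hat Z_i$ nor $\hat Z_k$. Hence, for every $p\in[0,1]$,
\[
\rho\ge r_k\ge p\,\E[Z_i\1\{Y^{ik}(p)\le D-4C_k\}].
\]
Average over $p$ drawn from $i$'s strategy, and use $Y_i\ge Y^{ik}(p_i)$. This gives $C_i\rho\ge\E[p_iX_i\1\{Y_i\le D-4C_k\}]$, and so
\[
\pi_i-C_i\rho\le\E[q_i\1\{Y_i>D-4C_k\}].
\]
In every realization, the producers with $Y_i>D-4C_k$ together sell at most $4C_k$. Therefore $\sum_i\pi_i\le T\rho+4C_k$, and \eqref{eq:ck} gives (c). \qed

\section{Proof for Proposition \ref{prop:reg}}
Write $J_\gamma$ for $J$, and let $t(\gamma)$ be its smallest minimizer. The function $t(\cdot)$ is nonincreasing, so it is differentiable almost everywhere. At a point $\gamma$ of differentiability there is $K$ with $|t(\gamma')-t(\gamma)|\le K|\gamma'-\gamma|$ for $\gamma'$ near $\gamma$.

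For small $|y|$ put $\gamma'=\gamma-y/(2K)$, $t=t(\gamma)$ and $t'=t(\gamma')$. Then $|t'-t|\le|y|/2$. Since $t$ minimizes $J_\gamma$ and $t'$ minimizes $J_{\gamma'}$,
\[
J_\gamma(t+y)-J_\gamma(t)\ge J_\gamma(t+y)-J_\gamma(t')\ge(\gamma-\gamma')(t+y-t')\ge\frac{y^2}{4K}.
\]
For the remaining $y$, convexity bounds the left side below by a positive constant. \qed

\section{Proof for Theorem \ref{th:exist}}
Let $R_i(\bm C,\bm p)=\E[p_iq_i]$, extended to mixed strategies. The next lemma is a standard argument for discontinuous games \cite{DM,Reny}.

\begin{lemma}\label{lem:limit}
Fix $\bm C$, and let the profiles $\sigma^n$ converge weakly to $\sigma$. Suppose that under $\sigma^n$ no producer gains more than $o(1)$ by moving to a bid in $\{0,1/n,\dots,1\}$. Then $\sigma$ is a Nash equilibrium, and $R_i(\bm C,\sigma^n)\to R_i(\bm C,\sigma)$ for all $i$.
\end{lemma}
\begin{proof}
We omit $\bm C$. If $p$ is not an atom of any $\sigma_j$ and $p^n\to p$, then $R_i(p^n,\sigma^n_{-i})\to R_i(p,\sigma_{-i})$. Any positive bid can be lowered to such a $p$ at an arbitrarily small loss. Hence
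\[
\liminf_nR_i(\sigma^n)\ge\sup_pR_i(p,\sigma_{-i})\ge R_i(\sigma).
\]
The total revenue
\[
\sum_iR_i(\bm p)=\int_0^1\E\Big[\min\{D,S\}-\min\Big\{D,\sum_{j:p_j\le s}X_j\Big\}\Big]ds
\]
is continuous in $\bm p$, so $\sum_iR_i(\sigma^n)\to\sum_iR_i(\sigma)$. Both inequalities above are therefore equalities, and each $R_i(\sigma^n)$ converges.
\end{proof}

Applying the lemma to equilibria of the games on finite grids shows that $\Pi(\bm C)\ne\emptyset$. Also $|R_i(\bm C,\bm p)-R_i(\bm C',\bm p)|\le2\|\bm C-\bm C'\|_1$. So the lemma shows that the equilibrium revenue vectors have a closed graph in $\bm C$. Thus $\Pi$ is bounded and upper hemicontinuous, with nonempty compact convex values. The same is true after subtracting investment costs.

Simon and Zame \cite{SZ} proved that any such payoff correspondence, on a product of compact metric strategy spaces, has a Borel selection whose game has a mixed Nash equilibrium. \qed

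\section{Proof for Theorems \ref{th:main}, \ref{th:sharp} and \ref{th:asym} and Proposition \ref{prop:exc}}

\subsection{Some useful lemmas}
In this subsection capacities are deterministic. We use the following theorem of Rudelson and Vershynin \cite{RV}, which they derive from results of Rogozin and Ball. If independent variables have densities at most $A$, then any linear combination of them with coefficient vector of Euclidean norm one has density at most $\sqrt2A$.

\begin{lemma}\label{lem:anti}
There is $\kappa$ with $2/D_{\min}\le\kappa\le K\kappa_N$ such that, for every $\bm C$:
\begin{enumerate}
\item[(a)] $\Pr(0<D-S\le y)\le\kappa y$ for all $y>0$, and likewise for every sub-sum of $S$;
\item[(b)] raising $C_j$ by $x\le C_k$, where $j\ne k$, lowers $a_k$ by at most $8\kappa x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may assume $y<D_{\min}/2$. The event then requires $T\ge D_{\min}/4$, and so $\sqrt H\ge D_{\min}/(4\sqrt N)$. Given $(D,\bar Z)$, the density of $S$ is at most $\sqrt2\|f\|_\infty/\sqrt H\le K\sqrt N$. Under A3, condition on the $\hat Z_i$ instead and use the bounded conditional density of $D$ or of $T\bar Z$. Sub-sums correspond to setting some capacities to zero.

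(b) Let $W=D-S_{-k}$ before the change. The quantity $\min\{X_k,W^+\}$ falls by at most $2x$, and only if $0<W\le4C_k$. Apply (a) and divide by $C_k$.
\end{proof}

The next lemma says that concentrating capacity is socially costly.

\begin{lemma}\label{lem:noise}
With $y=\hat\sigma^3\sqrt H/7$, we have $\gamma T+\E(D-S)^+\ge\min\{J(t^*+y),J(t^*-y)\}$.
\end{lemma}
\begin{proof}
Optimality of $t^*$ gives $\E[M\1\{D>t^*M\}]\le\gamma\le\E[M\1\{D\ge t^*M\}]$. So there is a function $\chi$ of $(D,\bar Z)$, lying between these two indicators, with $\E[\chi M]=\gamma$. The random function $Q(s)=(D-s)^+-\chi(D-s)$ is convex and nonnegative, and it vanishes at $t^*M$.

Write $S=TM+\zeta$, where $\zeta=\sum_iC_i(\hat Z_i-\hat\mu)$ is centered and independent of $(D,\bar Z)$. From $Q(t^*M)=0$ we get $J^*=\E[\chi D]$, and then
\[
\E Q(tM)=J(t)-J^*,\qquad \E Q(S)=\gamma T+\E(D-S)^+-J^*.
\]
Suppose $T\ge t^*$. Since $M\le2$, we have $Q(S)\ge Q((t^*+\zeta^+/2)M)$. Jensen's inequality gives $\E Q(S)\ge J(t^*+\E|\zeta|/4)-J^*$. If $T\le t^*$, the negative part of $\zeta$ gives the same bound with $t^*-\E|\zeta|/4$.

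Finally, $\E\zeta^2=\hat\sigma^2H$ and $\E\zeta^4\le3H^2$. By H\"older's inequality, $\E|\zeta|\ge\hat\sigma^3\sqrt{H/3}\ge4y$.
\end{proof}

For the rest of this appendix assume A2, and put
\[
\delta=\frac{\hat\mu}{64L},\qquad \omega=\min_{0\le s\le1-\delta}\big(F(s+\delta)-F(s)\big),\qquad \theta=\min\Big\{\frac{\hat\mu}2,\frac{\omega^2}8\Big\}.
\]
Here $\omega>0$ because the support is $[0,1]$. Given $\bar Z=z$, let $Z=z+\hat Z$ and $\Psi(v)=\E\min\{Z,v^+\}$. The function $\Psi$ is nondecreasing, and concave on $[0,\infty)$. It satisfies
\begin{equation}\label{eq:psi}
\Psi(v)\le v^+,\qquad \Psi(v)=M\ \ (v\ge2),\qquad \Psi(v)\ge \frac{Mv}2\ \ (0\le v\le2),\qquad \Psi'(v)\ge\omega\ \ \Big(0<v<z+\frac34\Big).
\end{equation}

The largest producer need not attain the maximum in $\rho$. The next lemma compares $\rho$ with what that producer could guarantee by shrinking.

\begin{lemma}\label{lem:compare}
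If $C_k=b=\max_iC_i>0$, then $\rho(\bm C)\le(1-\theta)a_k(\delta b,\bm C_{-k})+\theta a_k(b,\bm C_{-k})$.
\end{lemma}
\begin{proof}
We bound each $a_j(\bm C)$. The case $j=k$ follows from monotonicity. Let $j\ne k$ and $\beta=C_j/b\le1$. By continuity we may assume $\beta>0$. Condition on $D$, $\bar Z=z$ and $S_{-jk}$, and put
\[
w=(D-S_{-jk})/b,\qquad w'=w-\beta z,\qquad V=w-\beta Z=w'-\beta\hat Z.
\]
The conditional values of $a_k(\delta b,\bm C_{-k})$, $a_k(b,\bm C_{-k})$ and $a_j(\bm C)$ are
\[
A_\delta=\E\Psi(V/\delta),\qquad A_1=\E\Psi(V),\qquad A'=\E\Psi((w-Z)/\beta).
\]
It suffices to show that $A_\delta-A'\ge\theta(A_\delta-A_1)$.

\emph{Case I: $w'\ge\beta+2\delta$.} Here $V\ge2\delta$, so $A_\delta=M$. Let $Z'$ be an independent copy of $Z$, and let $e=(Z'+\beta Z-w)^+$. Then $M-A_1=\E\min\{Z',e\}$, and
\[
M-A'=\E\min\{Z,e/\beta\}\ge\tfrac12\E[Z\min\{2,e\}]\ge\tfrac M2\E\min\{2,e\}\ge\tfrac{\hat\mu}2(M-A_1).
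\]
The middle inequality holds because, given $Z'$, both factors are nondecreasing in $Z$.

\emph{Case II: $w'\le8\delta$.} We have $w-Z\le w'-\hat Z$, so all three quantities vanish if $w'\le0$. Let $w'>0$. Since $V\le8\delta$, \eqref{eq:psi} gives
\[
A_\delta\ge\E\Psi(V/(4\delta))\ge\frac{\hat\mu}{8\delta}\E V^+=8L\,\E V^+ .
\]
Also $A'\le\E\min\{2,(w'-\hat Z)^+/\beta\}$. If $\beta\ge1/2$, this is at most $2\E V^+$. If $\beta<1/2$, let $y=\min\{1,w'/(2\beta)\}\ge w'$. Then A2 gives
\[
A'\le2yF(w')\le2Lw'F(y)\le4L\,\E V^+,
\]
where the last step uses $V\ge w'/2$ on $\{\hat Z\le y\}$. In both situations $A'\le A_\delta/2$, which suffices.

\emph{Case III: $8\delta<w'<\beta+2\delta$.} Here $\beta>6\delta$, and pointwise
\[
\Psi((w-Z)/\beta)\le\Psi(V/\beta)\le\Psi(V/\delta).
\]
The event $V\in[2\delta,3\delta]$ says that $\hat Z$ lies in a subinterval of $[0,1]$ of length $\delta/\beta\ge\delta$. So it has probability at least $\omega$. On this event $\Psi(V/\delta)=M$ and $\Psi(V/\beta)\le\Psi(1/2)\le M-\omega/4$. Hence $A_\delta-A'\ge\omega^2/4$, while $A_\delta-A_1\le2$.
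\end{proof}

\subsection{Consequences of equilibrium}
Fix an equilibrium. The $C_i$ are now independent random variables. Put
\[
\varepsilon=\E\rho(\bm C)-\gamma,\qquad \Delta=\gamma\E T+\E(D-S)^+-J^*\ge0 .
\]
Profits are nonnegative and total revenue is at most $D_{\max}$. So $\E T\le B$ and $\E H\le B^2$.

\begin{lemma}\label{lem:entry}
Every producer $j$ has $u_j\ge\big((\E\rho-\gamma_j)^+\big)^2/(32\kappa)$.
\end{lemma}
\begin{proof}
Let $x\in(0,B]$, and let $k$ attain the maximum in $\rho(0,\bm C_{-j})$. We claim that
\begin{equation}\label{eq:entry}
\pi_j(x,\bm C_{-j})\ge x\big(a_k(0,\bm C_{-j})-8\kappa x\big).
\end{equation}
If $k\ne j$ and $C_k\ge x$, this follows from Proposition~\ref{prop:price}(a) and Lemma~\ref{lem:anti}(b). Otherwise let $W=D-S_{-jk}$, with $S_{-jj}=S_{-j}$. For fixed $\bm C_{-j}$,
\[
a_k(0,\bm C_{-j})\le\E[M\1\{W>0\}],\qquad a_j(x,\bm C_{-j})\ge\E[M\1\{W>4x\}].
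\]
The right sides differ by at most $8\kappa x$ by Lemma~\ref{lem:anti}(a). Since $\pi_j\ge xa_j$, \eqref{eq:entry} follows.

As $\rho(0,\bm C_{-j})\ge\rho(\bm C)$, the deviation to $x$ shows that $u_j\ge x(\E\rho-\gamma_j-8\kappa x)$. If $\E\rho>\gamma_j$, take $x=(\E\rho-\gamma_j)/(16\kappa)$, which is at most $D_{\min}/16\le B$.
\end{proof}

Let $b$ be the highest point in the support of any $C_i$. Then $b>0$. Otherwise $\rho=\mu>\gamma_1$ and $u_1=0$, contrary to Lemma~\ref{lem:entry}.

\begin{lemma}\label{lem:top}
We have $\varepsilon\ge0$. Moreover, for some producer $k$, the function $\alpha(x)=\E a_k(x,\bm C_{-k})$ satisfies
\[
0\le\alpha(\delta b)-\gamma\le\varepsilon/\delta,\qquad \alpha(\delta b)-\alpha(b)\le\varepsilon/(\theta\delta).
\]
\end{lemma}
\begin{proof}
If some producer has an atom at $b$, call it $k$ and let $b_m=b$. Otherwise choose $k$ with best responses $b_m\uparrow b$. In both cases $\Pr(\max_iC_i>b_m)\to0$. Put $v=\gamma_k+u_k/b\ge\gamma$. Revenues are bounded, so Proposition~\ref{prop:price}(b) gives
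\[
v\le\liminf_m\E\rho(b_m,\bm C_{-k}).
\]
On the event $\max_iC_i\le b_m$, we can bound $\rho(b_m,\bm C_{-k})$ either by $\rho(\bm C)$ or by Lemma~\ref{lem:compare}. The function $\alpha$ is continuous and nonincreasing on $(0,\infty)$, so
\[
v\le\gamma+\varepsilon,\qquad v\le(1-\theta)\alpha(\delta b)+\theta\alpha(b)\le\alpha(\delta b).
\]
Deviating to $\delta b$ gives $u_k\ge\delta b(\alpha(\delta b)-\gamma_k)$, by Proposition~\ref{prop:price}(a). Hence $\alpha(\delta b)-\gamma\le(v-\gamma)/\delta\le\varepsilon/\delta$. Finally, $\theta(\alpha(\delta b)-\alpha(b))\le\alpha(\delta b)-v\le\varepsilon/\delta$.
\end{proof}

The next lemma turns this near constancy of $\alpha$ into a bound on social cost.

\begin{lemma}\label{lem:welfare}
For every $\tau\ge3B$ we have $\Delta\le K\tau\varepsilon+K\,\E H/(\tau-2B)^2$, with $K$ independent of $\tau$.
\end{lemma}
\begin{proof}
Take $k$ from Lemma~\ref{lem:top}, and put
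\[
Y=S_{-k},\qquad V=(D-Y)/b,\qquad T'=T-C_k,\qquad \bar t=\E T'.
\]
Then $\alpha(x)=\E\Psi(bV/x)$, where $\Psi$ depends on $\bar Z$.

\emph{Step 1: the residual demand is rarely of order $b$.} For $0<v\le\bar Z+1/2$, \eqref{eq:psi} gives
\[
\Psi(v/\delta)-\Psi(v)\ge\omega\min\{v,1/4\}\ge\omega v/6 .
\]
By Lemma~\ref{lem:top},
\begin{equation}\label{eq:Lambda}
\Lambda:=\E[V\1\{0<V\le\bar Z+1/2\}]\le K\varepsilon .
\end{equation}
In particular, the event $\Gamma=\{1/8\le V\le\bar Z+1/2\}$ has probability at most $8\Lambda$.

\emph{Step 2: a smoothed indicator of shortage.} Let $g$ be $0$ on $(-\infty,1/4]$, $1$ on $[3/8,\infty)$, and linear in between. Put $G=g(V-\bar Z)$. Outside the event $\{0<V\le\bar Z+1/2\}$ we have $MG=\Psi(V/\delta)$ and $GV=V^+$. On that event, both $MG$ and $\Psi(V/\delta)$ lie in $[0,V/\delta]$. With Lemma~\ref{lem:top}, this gives
\begin{equation}\label{eq:level}
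|\E[MG]-\gamma|\le(\Lambda+\varepsilon)/\delta,\qquad \E(D-Y)^+\le\E[G(D-Y)]+b\Lambda .
\end{equation}

\emph{Step 3: a covariance bound.} We show that
\begin{equation}\label{eq:cov}
\E[G(\bar tM-Y)]\le\frac{32}{\omega b}\sum_{j\ne k}\E[C_j^2\1_\Gamma].
\end{equation}
As in the zero bias coupling \cite{GR}, we treat one summand of $Y$ at a time. Fix $j\ne k$. Let $\E_j$ denote expectation given $D$, $\bar Z$ and all $X_l$ with $l\ne j,k$. Then $\E_jX_j=M\,\E C_j$. Also $G=G_j(X_j)$ for a nonincreasing function $G_j$ with Lipschitz constant $8/b$. So
\[
\E_j[G(M\,\E C_j-X_j)]=\E_j[X_j(\E_jG-G)]\le\E_j[X_j(G_j(0)-G_j(X_j))].
\]
Now condition on $C_j$ as well. The last integrand is at most $32C_j^2/b$. It vanishes unless $C_j>0$ and there is $x_0\in[0,C_j(\bar Z+1)]$ such that $X_j=x_0$ would give $V-\bar Z\in[1/4,3/8]$.

Suppose such an $x_0$ exists. With probability at least $\omega$, $\hat Z_j$ is within $1/8$ of the point $(x_0/C_j-\bar Z)^+\in[0,1]$. In that case
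\[
-b/8\le X_j-x_0\le b\bar Z+b/8,
\]
so $\Gamma$ occurs. Thus the conditional expectation of the integrand is always at most $32C_j^2/(\omega b)$ times the conditional probability of $\Gamma$. Summing over $j$ proves \eqref{eq:cov}.

We split the right side of \eqref{eq:cov} according to whether $T'\le\tau$. On that event $\sum_{j\ne k}C_j^2\le b\tau$. For the complement, note that $T'-C_j$ is independent of $C_j$, with mean at most $B$ and variance at most $bB$. Chebyshev's inequality gives
\[
\E[C_j^2\1\{T'>\tau\}]\le\E[C_j^2]\,\Pr(T'-C_j>\tau-B)\le\E[C_j^2]\frac{bB}{(\tau-2B)^2}.
\]
Consequently,
\begin{equation}\label{eq:cov2}
\E[G(\bar tM-Y)]\le K\tau\Lambda+K\,\E H/(\tau-2B)^2 .
\end{equation}

\emph{Step 4: comparison with the planner.} Write $D-Y=(D-t^*M)+(t^*-\bar t)M+(\bar tM-Y)$. Since $0\le G\le1$, the second part of \eqref{eq:level} yields
\[
\gamma\bar t+\E(D-Y)^+\le J^*+b\Lambda+(t^*-\bar t)(\E[MG]-\gamma)+\E[G(\bar tM-Y)].
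\]
Adding $\E[C_k(\gamma-\alpha(C_k))]$ to the left side turns it into $\Delta+J^*$. Since $C_k\le b$, Lemma~\ref{lem:top} shows that the added term is at most $B\varepsilon/(\theta\delta)$. We have $b,t^*,\bar t\in[0,B]$, so \eqref{eq:Lambda}, \eqref{eq:level} and \eqref{eq:cov2} finish the proof.
\end{proof}

\subsection{Proof for Theorems \ref{th:main} and \ref{th:asym}}
Since $\gamma$ is regular, Lemma~\ref{lem:noise} gives $\E\min\{H,1\}\le K\Delta$. By independence, $\E H^2\le(\E H)^2+B^2\E H\le2B^2\E H$. The Cauchy--Schwarz inequality gives
\[
(\E H)^2\le\E\min\{H,1\}\;\E[H\max\{H,1\}]\le(1+2B^2)\,\E H\;\E\min\{H,1\}.
\]
Hence $\E H\le K\Delta$. In Lemma~\ref{lem:welfare}, choose a constant $\tau$ so large that the last term is at most $\Delta/2$. We obtain
\begin{equation}\label{eq:key}
\E H\le K\Delta\qquad\text{and}\qquad\Delta\le K\varepsilon .
\end{equation}

Let $U_\gamma=\sum_i\E\pi_i-\gamma\E T\ge U$. As functions of the independent capacities, $T$ is nondecreasing and $\rho$ is nonincreasing. Harris's inequality therefore gives $\E[T\rho]\le\E T\,\E\rho$. By Proposition~\ref{prop:price}(c),
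\begin{equation}\label{eq:U}
U_\gamma\le B\varepsilon+8\,\E H/D_{\min},
\end{equation}
so $U_\gamma\le K\varepsilon$.

Fix $n$. Some $j\le n$ has $u_j\le U/n\le K\varepsilon/n$. Lemma~\ref{lem:entry} gives
\[
\varepsilon\le\gamma_n-\gamma+\sqrt{K\kappa\varepsilon/n}\le\gamma_n-\gamma+\frac\varepsilon2+\frac{K\kappa}{2n}.
\]
Thus $\varepsilon\le2(\gamma_n-\gamma)+K\kappa_N/n$. Since $U+\SC-J^*=U_\gamma+\Delta\le K\varepsilon$, the bound of Theorem~\ref{th:asym} follows. For Theorem~\ref{th:main}, take $n=N$.

It remains to treat $\xi$. From $\E(D-S)^+\ge\E D-\mu\E T$ we get
\begin{equation}\label{eq:T}
(\mu-\gamma)\E T\ge(\E D-J^*)-\Delta .
\end{equation}
So $\E T\ge1/K$ once $\Delta\le(\E D-J^*)/2$. In that case $1-\xi\le U/(\gamma\E T)\le KU$. In Theorem~\ref{th:main}, the finitely many remaining $N$ are covered by enlarging $K$. \qed

\subsection{Proof for Theorem \ref{th:sharp}}
For large $N$, Theorem~\ref{th:main} and \eqref{eq:T} give $\E T\ge1/K$. Summing Lemma~\ref{lem:entry} over all producers and using \eqref{eq:key},
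\[
U\ge\frac{N\varepsilon^2}{32\kappa}\ge\frac{N\Delta^2}{K\kappa_N}.
\]
Recall that $H\ge T^2/N$.

In case (a), $J(t)-J^*\ge\min\{\gamma,\mu-\gamma\}|t-t^*|$. Lemma~\ref{lem:noise} then gives $K\Delta\ge\E\sqrt H\ge\E T/\sqrt N$. Since $\kappa_N=\sqrt N$, we get $U\ge1/(K\sqrt N)$.

In case (b), \eqref{eq:key} gives $K\Delta\ge\E H\ge(\E T)^2/N$. Since $\kappa_N=1$, we get $U\ge1/(KN)$. \qed

\subsection{Proof for Proposition \ref{prop:exc}}
The lemmas and \eqref{eq:U} do not use regularity. Some producer has $u_j\le D_{\max}/N$, so Lemma~\ref{lem:entry} gives $\varepsilon\le K\sqrt{\kappa_N/N}\to0$. In Lemma~\ref{lem:welfare}, use $\E H\le B^2$, and let $N\to\infty$ and then $\tau\to\infty$. This shows that $\Delta\to0$ uniformly.

The convex function $\E(D-tM)^+$ has at most countably many affine pieces. So $J$ has a unique minimizer for all but countably many $\gamma$. For such $\gamma$, Lemma~\ref{lem:noise} shows that $H\to0$ in probability along any sequence of equilibria with $N\to\infty$. Since $\E H^2\le2B^4$, we get $\E H\to0$. Then \eqref{eq:U} gives $U\to0$. \qed

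\section{Proof for Theorem \ref{th:formula}}
We may assume $\bm C\ne\bm0$. Let $k$ be a largest producer and $i$ a smallest one. Put $\ell=C_ka_k/h(C_k)\le1$. Then $\tilde\pi_j=\ell h(C_j)\le\ell\mu C_j$, with equality if $C_j\le D_{\min}/2$.

Producer $k$ has nonnegative profit, so $C_k\le B$ and $\gamma\le a_k\le2\Pr(S_{-k}<D_{\max})$. Put $T'=T-C_k$. The sum $\sum_{j\ne k}C_j\hat Z_j\le S_{-k}$ has mean $\hat\mu T'$ and variance at most $BT'$. Chebyshev's inequality gives
\[
T'\le\max\{2D_{\max}/\hat\mu,\ 8B/(\gamma\hat\mu^2)\}.
\]
Hence $T\le K$ and $C_i\le K/N$. Total revenue is at most $\mu T\le K$, so we may assume that $N$ is large enough for $C_i<D_{\min}/4$. It now suffices to prove
\begin{equation}\label{eq:ell}
\ell\mu\le\gamma_i+K\kappa C_i ,
\end{equation}
because then $\sum_j\tilde\pi_j\le\ell\mu T\le\gamma_NT+K\kappa_N/N$.

Suppose $C_i<C_k$, and let $i$ add a small capacity $x$. By Lemma~\ref{lem:anti}(b) and the concavity of $h$, the value $\ell$ falls by at most $8\kappa xC_k/h(C_k)\le8\kappa xB/h(B)$. So the profit of $i$ changes by at least $x(\ell\mu-\gamma_i)-K\kappa x(C_i+x)$. This cannot be positive. Letting $x\downarrow0$ gives \eqref{eq:ell}.

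Suppose $C_i=C_k$. After adding $x$, producer $i$ is the largest and earns $\E\min\{(C_i+x)Z_i,(D-S_{-i})^+\}$. The right derivative at $x=0$ is $\E[Z_i\1\{S<D\}]$, and it must be at most $\gamma_i$. By Lemma~\ref{lem:anti}(a),
\[
\ell\mu=a_i\le\E[Z_i\1\{S_{-i}<D\}]\le\gamma_i+2\Pr(0<D-S_{-i}\le2C_i)\le\gamma_i+4\kappa C_i .
\]
This proves \eqref{eq:ell} and the theorem. \qed

\end{document}
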